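# The Optimal Order of Monte-Carlo Quadrature in Every Dimension, for Integrands with $p$-Summable Derivatives ($1\le p<2$)

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [1] and [2] Haber modified simple Monte-Carlo quadrature over the unit cube $G_s=[0,1]^s$. He cut the cube into $N=q^s$ subcubes and used in each either one random point (the estimator $J_1$) or an antithetic pair (the estimator $J_2$). For $r=1,2$ and $f\in C^r$, the standard deviation of $J_r$ is $(d_r+o(1))N^{-1/2-r/s}$. Here $d_r$ is comparable to the root mean square of the Euclidean length of the array of $r$th derivatives of $f$. The exponent is best possible, and it can be attained for every $r$ [3], [4], [5].

These results concern fixed $s$. The factor $N^{-r/s}$ stays between $e^{-r}$ and $1$ until $N$ exceeds $e^s$, so they say little about the dimensions in which Monte-Carlo is most needed. We ask what smoothness is worth when $N$ and $s$ are both arbitrary.

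Fix an integer $r\ge1$ and a number $1\le p\le2$. Let $\nabla^jf(x)$ be the array of all $s^j$ partial derivatives of order $j$, and let $|\cdot|$ denote the $\ell_p$ norm of an array. Put
$$\mathcal F=\{f\in C^r(G_s):\ |\nabla^jf(x)|\le1\ \text{ for all }x\text{ and }0\le j\le r\}.$$
All the variables play the same part in this class. Haber's constants correspond to $p=2$, and $r=p=1$ is a Lipschitz condition in the maximum norm.

Let $e(N,s)$ be the least worst-case root-mean-square error on $\mathcal F$ of a randomized method for $\int_{G_s}f$ that uses at most $N$ values of $f$. The method may be adaptive, nonlinear and biased. Throughout, $N\ge3$. The constants $c$, $C$, and those implied by $\asymp$, depend only on $r$ and $p$. We shall prove that **for $1\le p<2$ and all $r$, $N$, $s$,**
$$e(N,s)\asymp \frac{N^{-1/2-r/s}}{\min(s,\log N)^{r/p}}.\tag{1}$$

Thus for $N\ge2^s$ the estimators $J_1$ and $J_2$ can be improved by a factor of order $s^{r/p}$, and by no more. (Their errors have order $N^{-1/2-r/s}$ already for $f=(x^1)^r/r!$.) For $N<2^s$ simple Monte-Carlo can still be improved by the factor $(\log N)^{r/p}$, however large $s$ is. We also find the optimal order for linear rules, for $1\le p\le2$; they have no such dimension-free gain. Finally we show that at $p=2$ no method has one. Only evaluations of $f$ are counted in these statements, not arithmetic.

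For $r=p=1$ the closest earlier bounds are those of Dereich, Müller-Gronbach and Ritter [6], whose upper and lower constants differ by a factor of order $s$. Austin [7], following Friedgut [8], showed that the functions of that class are close in mean to functions of boundedly many variables. Related approximation results are due to Krieg [9] for Hilbert spaces, and to Bizeul and Klartag [10] for Euclidean Lipschitz functions.

Our two estimators use the classical device of a control variate. Given a function $g$ on a probability space, we compute an approximation $\tilde g$ from its values at $n$ independent random points. We then take $n$ further points $y_i$ and form
$$\int\tilde g+\frac1n\sum_{i=1}^n(g-\tilde g)(y_i).\tag{2}$$
This has mean $\int g$ and variance at most $n^{-1}E\int(g-\tilde g)^2$.

Regard the $j$th binary digit of $x^i$ as a sign, indexed by $(i,j)$. For a finite set $S$ of indices, the Walsh function $\chi_S$ is the product of these signs, and $\hat f(S)=\int f\chi_S$. Let $\nu_i(S)$ be the largest $j$ with $(i,j)\in S$, or $0$ if there is none. Put
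$$o(S)=\#\{i:\nu_i(S)>0\},\qquad w(S)=\sum_i\nu_i(S)\ge\#S .$$
For $0<z\le1/4$, the number of $S$ with $w(S)\le L$ is at most $z^{-L}\sum_Sz^{w(S)}\le z^{-L}e^{2zs}$. Take
$$z=\min\Big(\frac14,\frac{\log n}{16s}\Big),\qquad L=\frac{\log n}{8\log(1/z)}.\tag{3}$$
Then $V_n=\operatorname{span}\{\chi_S:w(S)\le L\}$ has dimension at most $n^{1/4}$.

*The linear estimator $J_{\rm lin}$.* If $s>\log N$, use (2) with $g=f$ and $n=N$. The function $\tilde g\in V_n$ is obtained by estimating each coefficient of $g$ in an orthonormal basis by its sample mean.

If $s\le\log N$, use Haber's partition, with $q=\lfloor N^{1/s}/2\rfloor$ and $n=\lfloor N/q^s\rfloor\ge2^s$. Rescale each subcube to $G_s$. Subtract from the integrand its interpolating polynomial of degree $<r$ at a set of Fekete points, and integrate that polynomial exactly. Treat the remainder as before, with the polynomials of degree $<r$ adjoined to $V_n$. Different subcubes are sampled independently.

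*The nonlinear estimator $J_{\rm non}$.* Let $m=N^2$. For each digit $(i,j)$ choose a sign $\sigma_{ij}$ and a label $\tau(i,j)\in\{1,\dots,m\}$, all uniformly and independently. For $u\in\{\pm1\}^m$ let $x(u)$ be the point with digits $\sigma_{ij}u_{\tau(i,j)}$, and write $f^*(u)=f(x(u))$. (Such random grouping of variables is familiar from the testing of juntas.) Apply (2) to $g=f^*$ with $n=N$. Here $\tilde g$ is the least-squares fit to the first sample from a list $\mathcal C$ of at most $e^{\sqrt N}$ functions. The list is random and does not depend on $f$; it is chosen in Section 2.

Both estimators are unbiased, and their nodes are chosen before $f$ is seen.

**2. Error Analysis.** Each estimator uses at most $CN$ values of $f$. This is enough, since our bounds change only by a constant factor when $N$ is replaced by $N/C$, and the upper bounds are trivial for bounded $N$.

THEOREM 1. *If $r\ge1$ and $1\le p<2$, then (1) holds for all $N\ge3$ and $s\ge1$. The upper bound is attained by $J_{\rm lin}$ when $s\le\log N$, and by $J_{\rm non}$ when $s>\log N$.*

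The proof rests on two lemmas. We write $\|\cdot\|$ for the $L^2$ norm; for a random function this includes the expectation. For an array-valued function $X$, $\|X\|_4$ is the $L^4$ norm of $|X|$. Put $\|f\|_{(j)}=\max_{0\le i\le j}\|\nabla^if\|_4$.

Let $x$ be uniform in $G_s$, and let $y$ arise from $x$ by redrawing each coordinate independently with probability $1-e^{-t}$. Put $P_tf(x)=E(f(y)\mid x)$, so that $P_t\chi_S=e^{-t\,o(S)}\chi_S$. The first lemma is an approximation theorem of Jackson's type in which $s$ does not appear.

LEMMA 1. *Let $1\le p\le2$, $f\in C^r(G_s)$ and $\|f\|_{(r)}\le1$. Put $h_K=(1-P_{1/K})^{2r}f$ for $K\ge1$, and $h_{1/2}=f$. Then, for all integers $\kappa\ge0$ and all $L\ge0$,*
$$\|h_K\|_4\le CK^{-r/p},\qquad\|\nabla h_K\|_4\le CK^{(1-r)/p},\tag{4}$$
$$\sum_S\big(w(S)-\kappa\,o(S)\big)_+\,\hat h_K(S)^2\le C2^{-\kappa}K^{1-2r/p},\tag{5}$$
$$\sum_{w(S)>L}\hat f(S)^2\le C(1+L)^{-2r/p}.\tag{6}$$

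*Proof.* Martingale differences satisfy $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ [11]. Hence, if $\varphi$ is a function of independent variables and $E_i$ averages over the $i$th,
$$E|\varphi-E\varphi|^p\le2\sum_iE|\varphi-E_i\varphi|^p.\tag{7}$$
Apply this to the redrawn coordinates, the others being fixed. For real Lipschitz $\varphi$ we have $E|\varphi-E_i\varphi|^p\le E|\partial_i\varphi|^p$, and so
$$E|\varphi(x)-\varphi(y)|^p\le C\min(t,1)\,E|\nabla\varphi|^p.\tag{8}$$

We raise the exponent by a power map, as in Matoušek [12]. In any normed space, for $\gamma\ge1$,
$$|a-b|^\gamma\le2^\gamma\big|\,|a|^{\gamma-1}a-|b|^{\gamma-1}b\,\big|.\tag{9}$$
Indeed, suppose $|a|\ge|b|$ and call the last norm $\Delta$. Then $\Delta\ge|a|^\gamma-|b|^\gamma$, so $|a|^{\gamma-1}|a-b|\le2\Delta$; and $|a-b|\le2|a|$.

Let $X$ be an array-valued $C^1$ function and $\gamma=4/p$. Apply (8) to each entry of $|X|^{\gamma-1}X$ and add. By (9) and Hölder's inequality,
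$$E|X(x)-X(y)|^4\le C\min(t,1)\,\|X\|_4^{4-p}\|\nabla X\|_4^p.\tag{10}$$
In particular, taking $t=\infty$,
$$\|X\|_4\le C\|\nabla X\|_4\quad\text{if }\textstyle\int X=0.\tag{11}$$

Now let $X=\nabla^ig$. Then $\nabla^iP_tg(x)=E(\Pi X(y)\mid x)$, where $\Pi$ sets to zero the entries that involve a redrawn coordinate. So $P_t$ contracts each norm $\|\cdot\|_{(j)}$. Since $y$ is independent of $\Pi$,
$$E|(1-\Pi)X(y)|^4\le E\,|X(y)|^{4-p}|(1-\Pi)X(y)|^p\le it\|X\|_4^4 .$$
Together with (10) this gives, for $j<r$,
$$\|(1-P_t)g\|_{(j)}\le Ct^{1/4}\|g\|_{(j)}^{1-p/4}\|g\|_{(j+1)}^{p/4}\le\tfrac14\|g\|_{(j)}+Ct^{1/p}\|g\|_{(j+1)}.\tag{12}$$

Put $a(t)=\|(1-P_t)^2g\|_{(j)}$. We use the identity of Marchaud's type
$$(1-P_t)^2=\tfrac14(1-P_{2t})^2+\tfrac14(3+P_t)(1-P_t)^3,$$
and apply (12) to $(1-P_t)^2g$. The result is $a(t)\le\frac13a(2t)+Ct^{1/p}\|g\|_{(j+1)}$. As $a$ is bounded and $2^{1/p}<3$, iteration gives
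$$\|(1-P_t)^2g\|_{(j)}\le Ct^{1/p}\|g\|_{(j+1)}.$$
Using this $r$ times, and $r-1$ times, we obtain (4).

Next, $\sum_{\nu_i(S)>\kappa}\hat g(S)^2$ is half the mean square change in $g$ when $x^i$ is redrawn within its dyadic interval of length $2^{-\kappa}$. By (9) with $\gamma=2/p$, this is at most $C2^{-\kappa p}E|g|^{2-p}|\partial_ig|^p$. Sum over $i$ and over $\kappa,\kappa+1,\dots$, and use $w-\kappa o\le\sum_i(\nu_i-\kappa)_+$. With $g=h_K$, (4) now gives (5).

Finally, $|\hat f(S)|\le C|\hat h_K(S)|$ when $o(S)\ge K\ge1$. Therefore
$$\sum_{o(S)\ge K}\hat f(S)^2\le CK^{-2r/p}.\tag{13}$$
Let $K<L$ be powers of $2$. By (5) with $\kappa=L/K$, the sets with $K\le o(S)<2K$ and $w(S)>3L$ contribute at most $C2^{-L/K}K^{-2r/p}$ to $\sum\hat f(S)^2$. Summing over $K$, and using (13) for $o(S)\ge L$, we get (6). ∎

The second lemma concerns random functions $\Phi$ on $\{\pm1\}^m$. Let $D_i\Phi$ be half the change in $\Phi$ when the $i$th sign is reversed. Put
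$$\operatorname{Inf}\Phi=\sum_iE|D_i\Phi|^p,$$
the mean being over the function and its argument. Let $\Phi^{>K}$ be the part of the Walsh expansion of degree greater than $K$. The *size* of a finitely-valued random variable is the logarithm of the number of its values.

LEMMA 2. *Let $1\le p<2$, $K\ge1$ and $0<\alpha\le1$. Suppose that*
$$|\Phi|\le1,\qquad\operatorname{Inf}\Phi\le K,\qquad\|\Phi^{>K}\|^2\le\alpha.\tag{14}$$
*Then there is a random variable $Z$ of size at most $(e/\alpha)^{CK}\log2m$ such that $\|\Phi-E(\Phi\mid Z)\|^2\le C\alpha$.*

It is proved in Section 3.

*Proof of Theorem 1. (a) The estimator $J_{\rm lin}$.* This part holds for $1\le p\le2$. If $|g|\le B$ and $\tilde g$ is formed from sample means in a space $V$, then
$$\|g-\tilde g\|^2\le\operatorname{dist}(g,V)^2+B^2n^{-1}\dim V.\tag{15}$$

Let $s\le\log N$. The integrand on a subcube, rescaled to $G_s$ and multiplied by $q^r$, has $|\nabla^r|\le1$. It therefore differs from its Taylor polynomial of degree $r-1$ by at most $s^r$. Interpolation at Fekete points has norm at most the dimension of the polynomial space, which is at most $(s+1)^r$. So the remainder $g$ after interpolation satisfies $|g|\le Cs^{2r}$.

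Subtract from $g$ the polynomial of degree $<r$ that makes all derivatives of order $<r$ have mean zero. By (11), what is left has $\|\cdot\|_{(r)}\le C$. Since $n\ge2^s$, we have $L\ge cs$ in (3). So by (6) the right side of (15) is at most $Cs^{-2r/p}$. The $q^s$ subcubes are independent and $q\ge N^{1/s}/4$, whence
$$\sigma^2(J_{\rm lin})\le Cq^{-s-2r}n^{-1}s^{-2r/p}\le CN^{-1-2r/s}s^{-2r/p}.\tag{16}$$

If $s>\log N$, then (3), (6) and (15), with $B=1$, give
$$\sigma^2(J_{\rm lin})\le\frac CN\Big(1+\frac{\log N}{\log(e+s/\log N)}\Big)^{-2r/p}.\tag{17}$$

*(b) The estimator $J_{\rm non}$.* For fixed $u$ and $\tau$ the point $x(u)$ is uniform. Also $\chi_S^*$ is $\chi_S(\sigma)$ times a Walsh function of $u$ of degree at most $\#S$. Hence, for Lipschitz $\varphi$,
$$\|\varphi^*\|=\|\varphi\|,\qquad\|(\varphi^*)^{>K}\|^2\le\sum_{\#S>K}\hat\varphi(S)^2,\qquad\operatorname{Inf}\varphi^*\le C\int|\nabla\varphi|^p.\tag{18}$$
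For the last inequality apply (7) to the digits that carry a given label. The digit $(i,j)$ contributes at most $C2^{-j}\int|\partial_i\varphi|^p$.

If $S\ne\emptyset$, then $\chi_S^*$ has nonzero mean over $u$ only when every label occurs an even number of times in $S$. Given all labels in $S$ but one, at most one value of the last achieves this. So the mean of $f^*$ over $u$ has expectation $\int f$ and variance at most $1/m$.

Now let $f$ be drawn from any finitely supported distribution on $\mathcal F$. For a power of two $L$ write
$$f=h_L+\sum_{K=1,2,4,\dots,L}g_K,\qquad g_K=h_{K/2}-h_K .$$
Each $g_K$ satisfies (4) and (5), and $|\hat g_K(S)|\le2re^{-o(S)/K}|\hat f(S)|$. For $\kappa\ge1$, use (13) when $o(S)>K\kappa$ and (5) otherwise. This yields
$$\sum_{\#S>2K\kappa^2}\hat g_K(S)^2\le C2^{-\kappa}K^{-2r/p}.$$

Put $\delta=(K/L)^{1+r/p}$, and choose $1\le\kappa\le C\log(2L/K)$ with $2^{-\kappa}\le\delta^2$. Let $\varphi$ be $\delta K^{r/p}g_K$ truncated to $[-1,1]$. Truncation changes a number by at most its square, so by (4) the change has $L^2$ norm at most $C\delta^2$. By (18), Lemma 2 applies to $\varphi^*$, with $CK\kappa^2$ in place of $K$ and $\alpha=\min(1,C\delta^4)$.

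Thus $g_K^*$ is approximated, within $C\delta K^{-r/p}=CL^{-r/p}K/L$, by a random function of size at most
$$\exp\big(CK\log^3(2L/K)\big)\log2m\le e^{CL}\log2m .$$
Adding over $K$, and using (4) for $h_L$, we approximate $f^*$ within $CL^{-r/p}$ by a random function of size at most $e^{CL}\log2m$. For large $N$, take $L\asymp\log N$ so small that this size is at most $\sqrt N$. Truncate the approximants to $[-1,1]$ and round their values to multiples of $1/N$. We get a list $\mathcal C$ of at most $e^{\sqrt N}$ functions with
$$E\operatorname{dist}(f^*,\mathcal C)^2\le C(\log N)^{-2r/p}.\tag{19}$$

There are only finitely many such lists, and the distribution of $f$ was arbitrary. By the minimax theorem there is a random list, independent of $\sigma$ and $\tau$, that satisfies (19) for every $f\in\mathcal F$. We use it in $J_{\rm non}$.

By Hoeffding's inequality, the largest difference over $\mathcal C$ between the sample mean square error and the true one has expectation at most $CN^{-1/4}$. Therefore
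$$\sigma^2(J_{\rm non})\le\frac1m+\frac CN\big((\log N)^{-2r/p}+N^{-1/4}\big).$$
When $s>\log N$ we have $N^{-r/s}\ge e^{-r}$, so this is the upper bound in (1).

*(c) The lower bound.* This part also holds for $1\le p\le2$. Let $d=\min(s,\lceil c\log N\rceil)$ with $c$ small. We shall find a number $1\le K\le CN^{1/d}$ and $2N$ smooth functions $b_a$ of $x^1,\dots,x^d$ such that:

- no two of them are nonzero at the same point;
- each has integral at least $c/N$;
- their partial derivatives of order $j\le r$ are at most $CK^j$ in absolute value.

Then $c(Kd^{1/p})^{-r}\sum\pm b_a\in\mathcal F$ for all signs. Following Bakhvalov [3], choose the signs at random. Any method leaves at least $N$ of them unseen, so its error is at least $cN^{-1/2}(N^{1/d}d^{1/p})^{-r}$. This gives the lower bound in (1).

If $d$ is below a fixed $d_0$, ordinary bumps on a grid will do. Otherwise we use rounder cells. For $K\ge1$ let
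$$\psi(t)=(1+K^2\sin^2\pi t)^{1/2},\qquad \zeta=\int_0^1e^{-\psi}\asymp1/K .$$
Then $|\psi^{(j)}|\le CK^j$ for $1\le j\le r$. Under the density $e^{-\psi}/\zeta$, the mean $\mu$, variance and third absolute moment of $\psi$ are all of order $1$, uniformly in $K$. Put
$$\ell(x)=\sum_{i\le d}\big(\psi(x^i)-\mu\big),\qquad\Theta=(\zeta e^\mu)^d/\sqrt d .$$
Under the product of these densities, the Berry–Esseen theorem shows that $\ell$ falls in any unit interval with probability at most $C/\sqrt d$. For $d\ge d_0$ it falls in $[-C,0]$ with probability at least $1/\sqrt d$. Returning to Lebesgue measure, we find
$$\Pr(\ell\le y)\le C\Theta e^y\ \text{ for all }y,\qquad\Pr(\ell\le0)\ge c_0\Theta .$$
So $v=4e^{-2\ell}$ satisfies $\int\min(1,v)\le C_0\Theta$. We may suppose $c_0\le1\le C_0$.

Let $M=\lceil8C_0N/c_0\rceil$. The number $\Theta$ is continuous in $K$, is at most $(C/K)^d$, and is at least $1/N$ at $K=1$ by the choice of $d$. So some $K\le CN^{1/d}$ gives $\Theta=1/(2C_0M)$.

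Choose $z_1,\dots,z_M$ independently and uniformly in $G_d$, and put
$$v_a(x)=v(x-z_a),\qquad w_a=\frac{v_a}{1+\sum_kv_k},\qquad b_a=\eta(w_a).$$
Here $\eta$ is smooth and nondecreasing, $\eta=0$ on $[0,1/2]$, and $\eta=1$ on $[2/3,1]$. At most one $b_a$ is nonzero at any point. We have
$$\partial_iw_a=w_a\Big(\partial_i\log v_a-\sum_kw_k\partial_i\log v_k\Big).$$
By induction, the derivatives of $w_a$ of order $j\le r$ are at most $CK^jw_a$ in absolute value. This gives the required bounds for those of $b_a$.

If $b_a\neq0$ then $v_a>1$, so $\int b_a\le C_0\Theta$. If $v_a\ge4$ and $\sum_{k\ne a}v_k<1$, then $b_a=1$. At a given $x$ these two events are independent, and the second has probability at least $1-MC_0\Theta=1/2$. Hence $E\int b_a\ge c_0\Theta/2$. For some choice of the $z_a$, therefore, at least $c_0M/(4C_0)\ge2N$ of the $b_a$ have integral at least $c_0\Theta/4\ge c/N$. ∎

**3. The Size of an Approximation.** We now prove Lemma 2. A Boolean function of total influence $K$ is approximated, to fixed accuracy, by $e^{O(K\log K)}$ Walsh terms [13]. The Fourier entropy–influence conjecture would remove the logarithm, and (1) has no room for it. We avoid that question by allowing arbitrary descriptions in place of Walsh expansions.

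As in [13], the variables are repeatedly halved at random. The following inequality makes the cost of each halving small. Its proof combines the conditioning argument of Raghavendra and Tan [14] with the differentiation of an interpolation inequality, as in Hirschman [15].

LEMMA 3. *Let $W$ be a random function on a product $X\times Y$ of finite sets with uniform measure, with $|W|\le M$ and $\|W\|^2=v>0$. Let $H\ge1$ be an integer and $b\ge0$. For $0\le a<H$, suppose that each row $W(\cdot,y)$ has an approximation $R_a(y)$, and each column $W(x,\cdot)$ an approximation $R'_a(x)$, of size at most $e^{b+a}$. Let $\rho_a,\rho_a'$ be their mean square errors, averaged over rows and over columns respectively. Then there are random variables $Z_t$ of size at most $7H^2e^{2b+t}$ such that*
$$\sum_{t=0}^{H-1}\|W-E(W\mid Z_t)\|^2\le\sum_{a=0}^{H-1}(\rho_a+\rho'_a)+2v\log\frac{19M^2(H+1)^3}{v}.\tag{20}$$

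*Proof.* Replace $R_a(y)$ by the tuple $(R_0(y),\dots,R_a(y))$, which has size at most $2e^{b+a}$. Do the same for $R'_a(x)$.

To construct $Z_t$, start from $Z=Z_{t-1}$, with $Z_{-1}$ constant. We want the conditional mutual information to satisfy
$$\operatorname{mean}_{x,y}\,I\big(R_a(y);R'_{a'}(x)\mid Z\big)\le e^{a+a'-t}\qquad\text{whenever }a+a'\le t.\tag{21}$$
If this fails for a pair $(a,a')$, it fails for some fixed $y$, and we adjoin that $R_a(y)$ to $Z$. The conditional entropy of $R'_{a'}(x)$ given $Z$, averaged over $x$, then falls by more than $e^{a+a'-t}$. It was at most $2e^{b+a'}$ and never rises. So the pair is used at most $2e^{b+t-a}$ times, and adds at most $4e^{2b+t}$ to the size. The process therefore ends with (21) true, and defines $Z_t$. Summing over pairs and over earlier stages gives the stated size.

On the Hilbert space of random functions on $X\times Y$, let $A_a$, $B_a$, $T_t$ be the orthogonal projections that take, at the point $(x,y)$, the conditional expectation given $R_a(y)$, $R'_a(x)$, $Z_t$ respectively. Each family is increasing. Let the projections with index $-1$ be $0$, and those with index $H$ be $1$.

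The number $\langle A_aW,(1-T_t)B_{a'}W\rangle$ is a mean conditional covariance, given $Z_t$, of a function of $R_a(y)$ and a function of $R'_{a'}(x)$. Both are bounded by $M$. Pinsker's inequality and (21) give
$$|\langle A_aW,(1-T_t)B_{a'}W\rangle|\le\sqrt2\,M^2e^{(a+a'-t)/2}.\tag{22}$$
This holds for all indices from $-1$ to $H$. In the cases not covered by (21), either the left side vanishes or $a+a'>t$ and the bound $M^2$ suffices.

Put $A=\sum_{a=0}^Ha(A_a-A_{a-1})=\sum_{a=0}^{H-1}(1-A_a)$, and define $B$ and $T$ in the same way. Consider the finite exponential sum
$$\theta(z)=\langle e^{-zA}e^{zT}e^{-zB}W,\,W\rangle .$$
We have $\theta(0)=v$. On the imaginary axis the three factors are unitary, so $|\theta|\le v$ there.

Expanding in the spectral projections gives $(H+1)^3$ terms. Each is $e^{z(t-a-a')}$ times a signed sum of eight of the numbers in (22). Since $8\sqrt{2e}<19$, we get $|\theta|\le19M^2(H+1)^3$ on the line $\operatorname{Re}z=1/2$. By the three-lines theorem,
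$$\theta(z)\le v\big(19M^2(H+1)^3/v\big)^{2z}\qquad(0\le z\le1/2),$$
with equality at $0$. So $\theta'(0)=\langle(T-A-B)W,W\rangle$ is at most the last term of (20). Finally, $\langle TW,W\rangle$ is the left side of (20), while $\langle AW,W\rangle\le\sum\rho_a$ and $\langle BW,W\rangle\le\sum\rho_a'$. ∎

*Proof of Lemma 2.* It suffices to prove the following reduction step.

(∗) *If (14) holds, $\beta=\|\Phi\|^2\ge100\alpha$, and $\lambda=\log(e/\beta)$, then $\Phi$ has an approximation of size at most $e^{C\lambda K}\log2m$ with mean square error at most $\beta/4$.*

Indeed, for any $Z$ the function $\frac12(\Phi-E(\Phi\mid Z))$ again satisfies (14), by Jensen's inequality. Applying (∗) to it, and adjoining the approximation to $Z$, divides the mean square error by $4$. At most $C\log(e/\alpha)$ such steps prove the lemma.

*(a) Smoothing.* Let $K_1$ be a power of $2$ in $[70K,140K)$. Let $\mathcal N$ be the noise operator that multiplies Walsh coefficients of degree $j$ by $2^{-j/K_1}$. Put $\phi(x)=(2x-1)_+^5$ and $F=\phi(\mathcal N)\Phi$. Then $F$ has degree less than $K_1$, and $\|F\|^2\le\beta$. Since $1-\phi(2^{-j/K_1})\le7j/K_1$,
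$$\|\Phi-F\|^2\le\alpha+\beta/100\le\beta/50.\tag{23}$$

By Jackson's theorem there is a polynomial $\phi_d$ of degree at most $d$ within $Cd^{-4}$ of $\phi$ on $[0,1]$. Being bounded there, it has coefficients whose absolute values sum to at most $M_d=e^{Cd}$. The operator $\mathcal N$ is an average of translations. So $U^d=\phi_d(\mathcal N)\Phi$ satisfies
$$|U^d|\le M_d,\qquad\operatorname{Inf}U^d\le M_d^2K_1,\qquad\|F-U^d\|\le Cd^{-4}\sqrt\beta.\tag{24}$$

For $k=1,2,4,\dots,K_1$, a subscript $k$ denotes a random restriction. Each variable is left free with probability $k/K_1$, and is otherwise fixed at a random value. This preserves $\|\cdot\|$ and multiplies $\operatorname{Inf}$ by $k/K_1$.

*(b) Codes.* A *code of level $t$* is a list of at most $\exp(e^t)$ functions of at most $e^t$ signs. An *instance* of the code is obtained from one of these functions by substituting a variable or a constant for each argument. On a cube with $n$ variables, the logarithm of the number of instances is at most
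$$e^t(1+\log(n+2)).\tag{25}$$
For a random function $W$, let $D(W,t)$ be the infimum, over codes of level $t$, of the mean square distance from $W$ to the nearest instance. It is nonincreasing in $t$, and
$$|D(W,t)-D(W',t)|\le\|W-W'\|\,(\|W\|+\|W'\|).\tag{26}$$

*(c) A rough bound.* This step is Friedgut's argument [8]. Let $d\ge2k$. The number of free variables in a set of fewer than $K_1$ is binomial, and Markov's inequality gives
$$\|F_k^{>d}\|^2\le2^{-d}(1+k/K_1)^{K_1}\beta\le(\sqrt e/2)^d\beta.\tag{27}$$

For a fixed realization $V$ of $U_k^d$, put $\pi_i=E_u|D_iV(u)|^p$ and $\pi=\sum\pi_i$. Let $\mathcal J$ consist of the $n$ variables with largest $\pi_i$ (all of them, if $m\le n$). Then $\pi_i\le\pi/n$ outside $\mathcal J$.

Put $p_0=1+p/2$, so that $p<p_0<2$ and $p_0\ge3/2$. The hypercontractive inequality [16, Ch. 9] implies that the part of degree at most $d$ of any function $h$ has squared $L^2$ norm at most $2^d\|h\|_{p_0}^2$. Apply it to $D_iV$ for $i\notin\mathcal J$:
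$$\sum_{\#S\le d,\ S\not\subset\mathcal J}\hat V(S)^2\le2^dM_d^2\sum_{i\notin\mathcal J}\pi_i^{2/p_0}\le2^dM_d^2\,\pi^{2/p_0}n^{1-2/p_0}.$$
The left side is also at most $M_d^2$. As $\min(1,x)\le x^{p_0/2}$, it is at most $2^dM_d^2\,\pi\,n^{-(2-p)/4}$. By (24), $E\pi\le M_d^2k$. So its expectation is at most $\beta d^{-8}$ if $n=n_d=\lceil e^{C\lambda d}\rceil$. This is the only place where $p<2$ is used.

Let $\bar V$ be the part of $V$ with $S\subset\mathcal J$ and $\#S\le d$. With (24) and (27) we have shown that
$$\|F_k-\bar V\|^2\le C\beta d^{-8}.\tag{28}$$
After the variables are renamed, $\bar V$ lies in a fixed Euclidean ball of radius $M_d$ and dimension at most $(n_d+1)^d$. A net of radius $d^{-4}\sqrt\beta$ in that ball is a code. Hence, for a suitable $C_1$, we have $2n_d\le e^{C_1\lambda d}$ and $D(F_k,C_1\lambda d^2)\le C\beta d^{-8}$. Summing over $d\ge2k$,
$$\sum_{t\ge H_k}D(F_k,t)\le C\lambda\beta,\qquad H_k=\lceil4C_1\lambda k^2\rceil.\tag{29}$$

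*(d) The recursion.* Put $b_1=H_1$ and $b_k=2b_{k/2}+\lceil C_2\lambda\log k\rceil$, with $C_2$ chosen below. Then $4C_1\lambda k\le b_k\le C\lambda k$. Let
$$\Psi_k=\sum_{t\ge b_k}D(F_k,t).$$
By (29), $\Psi_1\le C\lambda\beta$. We claim that for $k\ge2$
$$\Psi_k\le2\Psi_{k/2}+C\lambda\beta\sqrt k.\tag{30}$$

Take $\mathcal J$ and $n=n_{2k}$ from (c) with $d=2k$. Put $H=H_k$ and $U=U^{\lceil\sqrt k\rceil}$. Let $W$ be $U_k$ with all variables outside $\mathcal J$ fixed at fresh random values. This fixing does not affect $\bar V$, so (24) and (28) give
$$\|F_k-W\|\le Ck^{-2}\sqrt\beta,\qquad\|F_{k/2}-U_{k/2}\|\le Ck^{-2}\sqrt\beta.\tag{31}$$
Also $|W|\le e^{C\sqrt k}$ and $\|W\|^2\le C\beta$.

Divide all the variables into two groups by fair coins. Rename the members of $\mathcal J$ in the two groups, adding dummy variables, so that $W$ becomes a random function on $X\times Y$ with $X=Y=\{\pm1\}^n$.

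A row $W(\cdot,y)$, with $y$ uniform, can be produced in two stages. First fix the second group in $U_k$ at random; this gives a copy of $U_{k/2}$. Then fix the variables of the first group outside $\mathcal J$ at fresh random values.

Given a code, take the instance nearest to that copy of $U_{k/2}$. Fix in it the same variables at the same fresh values, and any variables of the second group at independent random values. The result is an instance on $X$, and the mean square error is unchanged. So the instance on $X$ nearest to the row does at least as well as the code does for $U_{k/2}$. The same holds for columns.

Use codes of levels $b_{k/2}+a$, for $0\le a<H$, that come arbitrarily near the infimum for $U_{k/2}$. By (25), Lemma 3 applies with $b=b_{k/2}+\log(C\lambda k)$. If $C_2$ is large, $Z_t$ has size at most $e^{b_k+t}$. Since $2n\le e^{b_k}$, the values of $E(W\mid Z_t)$ form a code of level $b_k+t$. The renaming is undone by passing to an instance, with the dummy variables given their best constant values. Hence (20) yields
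$$\sum_{t=0}^{H-1}D(W,b_k+t)\le2\sum_{a=0}^{H-1}D(U_{k/2},b_{k/2}+a)+C\beta(\sqrt k+\lambda).$$
(If $W=0$ this is trivial.) By (26) and (31), replacing $W$ by $F_k$ and $U_{k/2}$ by $F_{k/2}$ costs at most $CH\beta k^{-2}\le C\lambda\beta$. The remaining terms of $\Psi_k$ are covered by (29). This proves (30).

Divide (30) by $k$ and sum over the powers of $2$. We get $\Psi_{K_1}\le C\lambda\beta K_1$. Now $F_{K_1}=F$, and $D(F,t)$ is nonincreasing. So $D(F,t)<\beta/50$ for some $t\le C\lambda K$. With (23) and (25), this proves (∗). ∎

**4. Related Methods.** One may ask whether a rule of Haber's kind, linear in $f$, could replace $J_{\rm non}$. Let $e_{\rm lin}(N,s)$ be the least worst-case root-mean-square error on $\mathcal F$ of a rule $Qf=\sum_{i\le N}a_if(x_i)$. The nodes and real weights may have any joint distribution that does not depend on $f$.

THEOREM 2. *If $r\ge1$ and $1\le p\le2$, then for all $N\ge3$ and $s\ge1$*
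$$e_{\rm lin}(N,s)\asymp N^{-1/2-r/s}\Lambda^{-r/p},\qquad\Lambda=\min\Big(s,\ 1+\frac{\log N}{\log(e+s/\log N)}\Big).$$

*Proof.* The upper bound is given by (16) and (17). For $s\le e^8\log N$ the lower bound is part (c) of the proof of Theorem 1.

Otherwise put $L=\lceil4\log N/\log(s/\log N)\rceil$. Then $L\le C\Lambda$ and $L\le\log N$. So $D=\binom sL\ge(s/L)^L\ge2N$. Let $k,k'$ range over the $D$ vectors in $\{0,1\}^s$ with $L$ ones.

We use the argument of Welch's bound. The Hermitian matrix with entries $Q(e^{2\pi i(k-k')\cdot x})$ has rank at most $N$ and trace $DQ(1)$. So the squared moduli of its entries sum to at least $D^2Q(1)^2/N$, and their mean off the diagonal is at least $Q(1)^2/(2N)$.

We may suppose $EQ(1)^2\ge1/4$, since otherwise the error for $f=1$ exceeds $1/2$. Then for some $k\ne k'$ the sine or cosine of $2\pi(k-k')\cdot x$ is integrated with mean square error at least $1/(16N)$. That function, multiplied by $cL^{-r/p}$, belongs to $\mathcal F$. ∎

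In particular $\sup_se_{\rm lin}(N,s)\asymp N^{-1/2}$. For $p<2$ and $N\to\infty$, linear rules have the optimal order exactly when $s=O(\log N)$.

One may also ask whether (1) extends to the Euclidean norm that appears in Haber's constants. For $s\le\log N$ it does, by parts (a) and (c) of its proof. For large $s$ it does not.

THEOREM 3. *If $r\ge1$ and $p=2$, then $\sup_se(N,s)\asymp N^{-1/2}$.*

*Proof.* Simple Monte-Carlo gives the upper bound. For the lower bound, fix $N$ and let $s\to\infty$. Let $A$ be an $s\times s$ complex matrix whose real and imaginary parts have independent standard normal entries. Put
$$z(x)=(e^{2\pi ix^j})_{j\le s},\qquad Y(x)=s^{-1}\operatorname{Re}\big(z(x)^*Az(x)\big).$$
This Gaussian field has covariance $s^{-2}|z(x)^*z(y)|^2$. Let $\xi$ be an independent normal variable with mean $0$ and variance $1/N$, and let $f=c\sin(\xi+Y)$.

A derivative of $Y$ of order between $1$ and $r$, taken in the one variable $x^j$, is bounded by $Cs^{-1}(|(Az)_j|+|(A^*z)_j|+|A_{jj}|)$. One taken in two different variables is bounded by $Cs^{-1}(|A_{jk}|+|A_{kj}|)$. All others vanish. With probability tending to $1$, the operator norm of $A$ is at most $C\sqrt s$. Then $|\nabla^jY|\le C$ for $1\le j\le r$, and $f\in\mathcal F$ by the chain rule. Estimates may be truncated to $[-1,1]$, so the exceptional event has no effect in the limit.

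The covariance of $Y$ at two independent uniform points tends to $0$ in probability. Hence $\int f-ce^{-1/2}\sin\xi\to0$ in mean square.

Give the method the values of $\xi+Y$ in place of those of $f$. For any $N$ nodes, and weights $a_i$ with sum $a$, the same rank inequality gives
$$\operatorname{Var}\sum a_iY(x_i)=s^{-2}\Big\|\sum a_iz(x_i)z(x_i)^*\Big\|_{\rm HS}^2\ge a^2/N .$$
So the conditional variance of $\xi$ is at least $\min_a((1-a)^2+a^2)/N=1/(2N)$. This remains true for adaptively chosen nodes, since the conditional law is the Gaussian one belonging to the nodes actually used. Finally $\|\xi-\sin\xi\|\le N^{-3/2}\le\frac13N^{-1/2}$. So $\liminf_{s\to\infty}e(N,s)\ge cN^{-1/2}$. ∎

**5. Automatic Error Estimation.** Neither estimator needs to be repeated in order to estimate its error. The sample variance of the $n$ residuals in (2), divided by $n$, is an unbiased estimate of the variance of (2). Adding these quantities over the subcubes, with the squares of the scale factors, gives an unbiased estimate of $\sigma^2(J_{\rm lin})$.

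For $J_{\rm non}$ the same quantity omits only the variance of the mean of $f^*$. For $f\in\mathcal F$ that is at most $N^{-2}$.

**6. Comment.** The estimator $J_{\rm lin}$ is explicit. The estimator $J_{\rm non}$ is not: its list is only shown to exist, and searching it would take far more work than evaluating $f$. No numerical experiments were made.

Two questions are left open. One is whether, for $p<2$ and $s/\log N\to\infty$, the order (1) can be reached with arithmetic polynomial in $N$ and $s$. The other is the exact order of $e(N,s)$ in that range when $p=2$, where Theorem 3 determines only the supremum over $s$.

&nbsp;

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.
2. S. HABER, "A modified Monte-Carlo quadrature. II," *Math. Comp.*, v. 21, 1967, pp. 388–397.
3. N. S. BAKHVALOV, "On the approximate calculation of multiple integrals," *Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.*, no. 4, 1959, pp. 3–18. (Russian)
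4. S. HABER, "Stochastic quadrature formulas," *Math. Comp.*, v. 23, 1969, pp. 751–764.
5. N. CHOPIN & M. GERBER, "Higher-order Monte Carlo through cubic stratification," arXiv:2210.01554.
6. S. DEREICH, T. MÜLLER-GRONBACH & K. RITTER, "Infinite-dimensional quadrature and quantization," arXiv:math/0601240.
7. T. AUSTIN, "On the failure of concentration for the $\ell_\infty$-ball," arXiv:1309.3315.
8. E. FRIEDGUT, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, v. 18, 1998, pp. 27–35.
9. D. KRIEG, "Optimal Monte Carlo methods for $L^2$-approximation," arXiv:1705.04567.
10. P. BIZEUL & B. KLARTAG, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355.
11. B. VON BAHR & C.-G. ESSEEN, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, v. 36, 1965, pp. 299–303.
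12. J. MATOUŠEK, "On embedding expanders into $\ell_p$ spaces," *Israel J. Math.*, v. 102, 1997, pp. 189–197.
13. E. KELMAN, G. KINDLER, N. LIFSHITZ, D. MINZER & M. SAFRA, "Towards a proof of the Fourier–entropy conjecture?" arXiv:1911.10579.
14. P. RAGHAVENDRA & N. TAN, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms*, 2012, pp. 373–387.
15. I. I. HIRSCHMAN, JR., "A note on entropy," *Amer. J. Math.*, v. 79, 1957, pp. 152–156.
16. R. O'DONNELL, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.
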